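# Fitting Ultrametrics under ℓ_p Objectives for Large p

Claude

*Autonomous unpublished manuscript*

**Abstract**

In ℓ_p-Ultrametric Fitting, we are given dissimilarities $X$ between $n$ species and seek an ultrametric $U$ minimizing $\|U-X\|_p$. Charikar and Gao recently gave an $O(p)$-approximation. We give a randomized polynomial-time algorithm with ratio $3.562+O(\log p/p)$. If the input has $2^{o(p)}$ distinct values, or consists of integers with $2^{o(p)}$ bits, the ratio improves to $1+o(1)$ as $p\to\infty$, uniformly in $n$.

The algorithm rounds the standard LP by carving random balls, one scale of cluster size at a time. We also show that the integrality gap of this LP is at least $1.3247-O(1/p)$. Hence some assumption on the input is needed for a ratio tending to 1 against this LP, although the problem is exactly solvable at $p=\infty$.

**AI disclosure:** This paper was written by an AI model. The proofs have not been machine-checked.

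## 1 Introduction

A distance function $U$ on a set $V$ of $n$ species is an *ultrametric* if

$$U(u,v)\le\max\{U(u,w),U(w,v)\}\qquad\text{for all }u,v,w\in V.$$

It records the height at which each pair is joined in a hierarchical clustering. Recovering such a hierarchy from noisy measurements is a basic task of numerical taxonomy, going back to Cavalli-Sforza and Edwards [CE67]. In ℓ_p-Ultrametric Fitting, the input is $X:\binom V2\to\mathbb R_{>0}$, and the goal is to approximate $\mathrm{OPT}=\min_U\|U-X\|_p$.

The problem can be solved exactly for $p=\infty$ [FKW95]. For finite $p$, Ailon and Charikar [AC11] obtained the ratio $O((\log n\log\log n)^{1/p})$. Charikar and Gao [CG26] removed the dependence on $n$ with an $O(p)$-approximation. They also report a sharper analysis, whose bound is about $7.2p$ for large $p$. Our main result replaces this growing bound by one that converges to a small constant.

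**Theorem 1.** *Let $\Gamma=(3+\sqrt{17})/2<3.562$. For every $p\ge2$, a randomized polynomial-time algorithm returns an ultrametric $U$ with*

$$\mathbb E\|U-X\|_p^p\le O(p^4\log^4p)\cdot\Gamma^p\cdot\mathrm{OPT}^p .$$

*In particular, ℓ_p-Ultrametric Fitting has a $(\Gamma+O(\log p/p))$-approximation.*

All hidden constants in this paper are absolute. The second statement follows from the first by Markov's inequality and repetition. For integer $p$, an $\alpha$-approximation for ultrametrics yields a $3\cdot2^{(p-1)/p}\alpha$-approximation for tree metrics [ABF+99; CDK+24], which gives the following.

**Corollary 2.** *For integer $p\ge2$, ℓ_p-Tree Fitting has a randomized $(21.37+O(\log p/p))$-approximation.*

The same rounding does much better on inputs of bounded precision. Let $L\ge2$ be the number of distinct values of $X$. Let $\Delta$ be the largest difference between two of them divided by the smallest, and put $\Lambda=\min\{L,\log_2(2\Delta)\}$. For $b$-bit integers, $\Lambda\le b+1$.

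**Theorem 3.** *For every $p\ge2$, a randomized polynomial-time algorithm achieves*

$$\mathbb E\|U-X\|_p^p\le O(p^5\log^4p)\cdot\Lambda\cdot\mathrm{OPT}^p,$$

*and hence the ratio $\Lambda^{1/p}(1+O(\log p/p))$.*

The closest earlier bound is $O(\min\{n,L\log n\}^{1/p})$, due to Harb, Kannan and McGregor [HKM05]. Our last result shows that the factor $\Lambda^{1/p}$ is inherent in the LP of Section 2, even for exponentially large $\Lambda$.

**Theorem 4.** *Let $\rho=1.3247\ldots$ be the real root of $\rho^3=\rho+1$. For every integer $2\le N\le\rho^p$, there is an input with at most $3N+1$ distinct values on which $\mathrm{OPT}^p\ge(N/240)\cdot\mathrm{LP}$. In particular, the integrality gap in the ℓ_p norm is at least $\rho-O(1/p)$.*

### 1.1 Technical overview

**The standard LP relaxation.** The LP provides a metric $x_t$ for each height $t$, where $x_t(u,v)$ stands for the probability that $U(u,v)>t$. A loss of $\mathrm{poly}(p)$ in the $p$-th power of the objective costs only a factor $1+O(\log p/p)$ in the norm. We therefore aim for $\Pr[U(u,v)>t]\le\mathrm{poly}(p)\cdot x_t(u,v)$.

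**Our algorithm.** Let $K\approx(10p)^p$. Phase $k$ handles neighborhoods of size between $K^k$ and $K^{k+2}$. In this range, random ball carving loses only $\mathrm{polylog}\,K=\mathrm{poly}(p)$. However, a pair can also be cut by every later phase, and these losses add up. We stop the accumulation by grouping the phases into blocks and contracting all clusters after each block.

**New ingredients in the analysis.** The first ingredient is a *deadline lemma*, valid for every ultrametric. A pair needs protection only until its neighborhood has grown by a factor of about $K$. Any later error is a $4/K$ fraction of the error on other pairs.

The second is a concentration bound for LP distances between clusters. It turns the constant-factor "inverse Jensen" phenomenon of [CG26] into an exponential tail, using the stopping-time argument of John and Nirenberg [JN61].

The third is a trade-off in the block length $\theta^p$. Pairs inside a block lose a factor $2+\theta$. Pairs at a block boundary lose $4+\theta$, but a random shift of the blocks reduces this to $(4+\theta)/\theta$. Equating the two gives $\Gamma$.

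### 1.2 Further related work

**Other objectives.** For $p=1$, the first constant factor is due to [CDK+24], with improvements in [AKLL25; CG26].

**Techniques.** The LP comes from [AC11], whose rounding uses a recursive halving argument in the style of Seymour [Sey95]. Ball carving with truncated exponential radii follows [LS93; Bar96]. Controlling average LP distances along a merge tree, and charging errors to the biclique of each merge, are ideas of [CG26]. Shifting the blocks is the technique of [HM85].

### 1.3 Discussion

Our bounds are designed for large $p$. The hidden constants are large, and we claim no numerical improvement over [CG26] at small values such as $p=2$. Their algorithm is also deterministic, whereas ours is not. For large $p$, the integrality gap lies between $1.3247-o(1)$ and $3.562+o(1)$. We leave open its exact value, and whether another relaxation gives $1+o(1)$ on all inputs.

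## 2 Preliminaries

Throughout, $p\ge2$. If $p\ge n$, the ℓ_∞ optimum [FKW95] satisfies $\|U-X\|_p^p\le p^2\,\mathrm{OPT}^p$. So for the running time we may assume $p<n$.

**A basic reduction.** Divide each gap between consecutive values of $X$ into $2\lceil p\rceil$ equal parts. The resulting points $D_1<\dots<D_M$, including the values of $X$, are the *levels*. Note that $M=O(pL)$.

**Lemma 5.** *There is a nondecreasing map $\varphi$ from $\mathbb R$ to the levels such that $|\varphi(y)-X_e|\le(1+1/p)|y-X_e|$ for all $y$ and all pairs $e$.*

*Proof.* First clamp $y$ to $[D_1,D_M]$. Then, inside a gap of length $G$, round it to a level in the direction of the nearer end. The midpoint is a level, so this map is monotone. The rounding moves $y$ by at most $G/(2p)$, and moves it away from $X_e$ only if $|y-X_e|\ge G/2$. □

**LP formulation.** The variables are $[0,1]$-valued pseudometrics $x_{D_1}\ge\dots\ge x_{D_M}=0$ on $V$. We extend $x_t$ to real $t$ as a right-continuous step function, with $x_t(e)=1$ for $t<D_1$. Let $Y_e$ be the random level with $\Pr[Y_e>t]=x_t(e)$. The LP minimizes the linear function

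$$\sum_e\mathrm{lp}(e),\qquad\text{where }\mathrm{lp}(e)=\mathbb E|Y_e-X_e|^p .$$

Fix an optimal solution, of value $\mathrm{LP}=\sigma^p$. Applying $\varphi$ to an optimal ultrametric shows that $\mathrm{LP}\le3\,\mathrm{OPT}^p$.

Write $B_t(u,\alpha)=\{w:x_t(u,w)\le\alpha\}$. These balls grow with $t$. For nonempty sets, $x_t(A,A')$ is the average of $x_t$ over $A\times A'$. Averaging shows that it satisfies the triangle inequality.

**Quantiles.** For $0<\alpha\le1/2$, let $q_\alpha(e)=\min\{t:x_t(e)\le\alpha\}$, and let $m_e=q_{1/2}(e)$. Both $Y_e\ge q_\alpha(e)$ and $Y_e\le q_\alpha(e)$ have probability at least $\alpha$, so

$$|q_\alpha(e)-X_e|^p\le\mathrm{lp}(e)/\alpha.\tag{1}$$

For $w\ge1$, put $\psi_w(y)=\min\{1,wy\}$. Then

$$\int p(t-m_e)_+^{p-1}\,\psi_w(x_t(e))\,dt\le2(1+w^{1/p})^p\,\mathrm{lp}(e).\tag{2}$$

Indeed, the left side is $\mathbb E(Y'-m_e)_+^p$ for a variable $Y'$ with tail $\psi_w(x_t(e))$. We have $\mathbb E(Y'-X_e)_+^p\le w\,\mathrm{lp}(e)$, so (2) follows from (1) and Minkowski's inequality.

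**Norms and integrals.** For an array $Z$ on pairs, let $\|Z\|_+=(\sum_e(Z_e)_+^p)^{1/p}$. This is subadditive. We will use the identity

$$(b-a)_+^p=\iint_{a\le s<t<b}p(p-1)(t-s)^{p-2}\,ds\,dt.\tag{3}$$

Also, if a set $W\subseteq\mathbb R$ of measure $|W|$ lies on one side of a point $s$, then

$$|W|^p\le\int_Wp\,|t-s|^{p-1}dt.\tag{4}$$

## 3 Algorithm

Let $K$ be the least power of two that is at least $(10p)^p$, and set

$$J=2\log_2K,\qquad\delta=\frac1{200J},\qquad r=\frac{\delta}{8J},\qquad\eta=\frac r8,\qquad C=\frac{10J^2}r .$$

Then $J\ge18$ and $1/\eta\le C=O(p^4\log^4p)$. Put $R_j=(j+3)r$ for $0\le j<J$, and $R_J=1/8$. Thus $R_{j-1}+r\le R_j$ for all $1\le j\le J$.

The *phases* are $k=0,\dots,\lfloor\log_Kn\rfloor$. At level $t$, a species $c$ is

- *$k$-dense* if $|B_t(c,2\eta)|\ge K^k$;
- *$(k,j)$-light* if $|B_t(c,R_j)|<2^jK^k$.

Note that $2^JK^k=K^{k+2}$.

**Carving $(k,j)$, for $1\le j\le J$.**

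1. A *candidate* is a species $c$ that is both $k$-dense and $(k,j)$-light at some level. Let $s(c)$ be the largest such level.
2. Scan the candidates in nonincreasing order of $s$. Make $c$ a *center* unless an earlier center $c'$ has $x_{s(c')}(c',c)\le4\eta$.
3. Give each center the ball $Q_c=B_{s(c)}(c,r/2+Z_c)$. The $Z_c\in[0,r/2]$ are independent, with density proportional to $\exp(-\lambda z)$, where $\lambda=2J\ln2/r$.
4. The *$(k,j)$-label* of $u$ at level $t$ is the first center $c$ with $s(c)\ge t$ and $u\in Q_c$. It is $\bot$ if there is none.

All carvings are independent. Because of the scanning order, two species with equal labels at one level have equal labels at every higher level.

The algorithm maintains a partition of $V$ into clusters, with $U$ defined inside each. The height $\mathrm{ht}(A)$ is the largest value of $U$ inside $A$. A singleton has height $-\infty$.

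**Algorithm 1.** The input includes a partition of the phases into *blocks* of consecutive phases. Start from singletons, and process the blocks in increasing order as follows.

1. Each cluster $A$ picks a uniformly random *representative* $a\in A$. It is *ready* at level $t$ if $\mathrm{ht}(A)\le t$ and $x_t(a,A)\le2\eta$.
2. For each phase $k$ of the block and each level $t$, join two representatives by a *$k$-link of level $t$* if the following hold at $t$:
   - both clusters are ready and both representatives are $k$-dense;
   - their labels agree in all carvings of all phases of the block;
   - their common $(k,J)$-label is not $\bot$.
3. If the representatives of $A\ne A'$ are connected, set $U$ on $A\times A'$ to the least $\tau$ such that links of level at most $\tau$ connect them.
4. Merge each component with two or more clusters into a new cluster. The old clusters are its *children*.

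After the last block, set all remaining values of $U$ to $D_M$.

Every link at $A$ has level at least $\mathrm{ht}(A)$, so $U$ is an ultrametric. From now on, "cluster" means any cluster that exists during the run, including the singletons. The clusters form a laminar family, and $U(\cdot,v)$ is constant on each cluster not containing $v$.

## 4 Analysis

### 4.1 Carvings and links

**Lemma 6.** *Fix a phase $k$ and a level $t$.*

*(a) A species that is $k$-dense and $(k,j)$-light at $t$ has a $(k,j)$-label other than $\bot$.*

*(b) The probability that some carving of phase $k$ labels $u$ and $v$ differently at $t$ is at most $C\,x_t(u,v)$.*

*(c) Suppose that at $t$, the species $u,v$ are $k$-dense, agree in all labels of phase $k$, and have a $(k,J)$-label other than $\bot$. Then $x_t(u,v)\le2(J+2)r$.*

*Proof.* (a) The species is a candidate with $s\ge t$. It is either a center or within $4\eta=r/2$ of an earlier center.

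(b) Fix a carving. Consider the centers $c$ with $s(c)\ge t$ and $x_{s(c)}(c,u)\le r$, and let $c_0$ be the first. By step 2, their balls $B_{s(c)}(c,2\eta)$ are disjoint. Each has at least $K^k$ elements and lies in $B_{s(c_0)}(c_0,2r+2\eta)$. Since $c_0$ is light, there are fewer than $2^J$ such centers. The same holds for $v$, so at most $2^{J+1}$ centers are relevant.

The density of $Z_c$ at $z$ is at most $\lambda(\Pr[Z_c\ge z]+2^{1-J})$. The distances from $c$ to $u$ and $v$ at level $s(c)$ differ by at most $x_t(u,v)$. Hence

$$\Pr[Q_c\text{ contains exactly one of }u,v]\le\lambda\,x_t(u,v)\big(\Pr[Q_c\text{ meets }\{u,v\}]+2^{1-J}\big).$$

The labels differ only if the first relevant ball that meets $\{u,v\}$ contains exactly one of them. Multiply by the probability that no earlier ball meets $\{u,v\}$, and sum over $c$. This gives at most $5\lambda x_t(u,v)$. Summing over the $J$ carvings proves (b).

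(c) Let $j\ge1$ be the least index whose common label $c$ is not $\bot$. Neither $u$ nor $v$ is $(k,j-1)$-light at $t$. This follows from density if $j=1$, and from (a) otherwise. So $B_t(u,R_{j-1})$ and $B_t(v,R_{j-1})$ each have at least $2^{j-1}K^k$ elements. Both lie in $B_{s(c)}(c,R_j)$, which has fewer than $2^jK^k$. They therefore intersect. □

**Lemma 7.** *If step 3 of Algorithm 1 sets $U=\tau$ on $A\times A'$, then $x_\tau(A,A')\le\delta$. Moreover, if a cluster $A$ has a child $A_1$ and $t\ge\mathrm{ht}(A)$, then $x_t(A_1,A)\le\delta$ and $x_t(A,A)\le\delta$.*

*Proof.* Let $S$ be a component of the links of level at most $\tau$ in one block. Its members share all labels of the block at $\tau$. Call a phase $k$ *open* if their $(k,J)$-label $c$ at $\tau$ is not $\bot$.

Suppose that $k$ is open and $S$ contains a $k'$-link. An endpoint of that link is $k'$-dense and within $r$ of $c$ at level $s(c)$. Thus $K^{k'}<K^{k+2}$, that is, $k'\le k+1$. So at most two open phases have links in $S$. For each of them, the endpoints of its links have $x_\tau$-diameter at most $2(J+2)r$, by Lemma 6(c).

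Delete the links of open phases, breaking $S$ into disjoint pieces. In a piece that still has links, take a highest one, say a $k$-link of level $t$. The whole piece shares a $(k,J)$-label $c\ne\bot$ at $t$. Since $k$ is not open, $s(c)<\tau$. The piece lies in $Q_c$, so its $x_\tau$-diameter is at most $2r$.

A shortest chain of intersecting sets between two members of $S$ uses at most two endpoint sets and three pieces. Hence $S$ has diameter at most $(4J+14)r$. By readiness, $x_\tau(A,A')\le(4J+14)r+4\eta\le\delta$. This bound also holds with $A'=A$. Averaging it over children gives the last claim. □

### 4.2 Concentration inside clusters

**Lemma 8.** *Let $A,A'$ be clusters of height at most $t$, and let $F$ be either $x_t$ or $-x_t$ on $A\times A'$. If the mean of $F$ is at most $\alpha$, then*

$$\#\{F>\alpha+1/32\}\le\frac1K\,\#\{F>\alpha\}.$$

*Proof.* Build a tree with root $A\times A'$. Split the first factor into its children until it is a singleton, and then do the same with the second factor. Put $\kappa=2\delta$. By Lemma 7 and the triangle inequality:

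- on a node $P\times P'$, the mean absolute deviation of $F$ is at most $x_t(P,P)+x_t(P',P')\le\kappa$;
- the means of $F$ on a node and on its parent differ by at most $\kappa$.

For $y\ge\alpha$, let $n(y)$ be the total size of the maximal nodes with mean greater than $y$. Such a node is not the root, so its mean lies in $(y,y+\kappa]$. The deviation bound has two consequences for it. Its subnodes with mean greater than $y+3\kappa$ cover at most half of it. Also, at least half of its elements have $F>y-2\kappa$. Therefore

$$n(y+3\kappa)\le n(y)/2\qquad\text{and}\qquad\#\{F>y\}\le n(y)\le2\,\#\{F>y-2\kappa\}.$$

Start from $y=\alpha+2\kappa$ and apply the first inequality $1+\log_2K$ times. The threshold reached is $\alpha+(3J+10)\delta\le\alpha+1/32$. □

We first use this to show that few pairs are merged too early. For an ordered pair $(a,v)$, let $z(a,v)$ be the least level $s$ such that some cluster $A$ with $a\in A$ and $v\notin A$ has $\mathrm{ht}(A)\le s$ and $x_s(A,v)\le1/16$.

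**Lemma 9.** *In every run, $\|X-U\|_+^p=O(\mathrm{LP})$ and*

$$\sum_{(a,v)}(m_{av}-z(a,v))_+^p\le\frac{2\,\mathrm{LP}}{(2p)^p}.$$

*Proof.* Write $q=q_{1/4}$. By (1), $\|q-m\|_+\le4\sigma$.

Suppose step 3 sets $U=\tau$ on $A\times A'$. For $t\ge\tau$, Lemmas 7 and 8 with $\alpha=1/4$ give $\#\{m_e>t\}\le\#\{q(e)>t\}/K$ on this biclique. Integrate against $p(t-\tau)^{p-1}$ and sum over the bicliques. Pairs that are never merged have $U_e=D_M\ge m_e$. So

$$\|m-U\|_+\le\frac{\|q-U\|_+}{10p}\le\frac{\|m-U\|_++4\sigma}{10p}.$$

Thus $\|m-U\|_+\le\sigma/(2p)$. By (1), $\|X-U\|_+\le(2^{1/p}+1/(2p))\sigma$, which is the first claim.

Now fix $v$ and $s<t$. The set $\{a:z(a,v)\le s\}$ is a disjoint union of clusters $A$ with $\mathrm{ht}(A)\le t$ and $x_t(A,v)\le1/4$. Lemma 8 gives

$$\#\{a:z(a,v)\le s,\ m_{av}>t\}\le\tfrac1K\,\#\{a:z(a,v)\le s,\ q(a,v)>t\}.$$

By (3), $\sum(m-z)_+^p\le\frac1K\sum(q-z)_+^p$. We conclude as above. The factor 2 appears because the pairs are ordered. □

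Let $h_e=q_\eta(e)$. Call $t\in[h_e,U_e)$ *exceptional* for $e$ if, for one of the two orderings $(u,v)$ of $e$, some cluster $A\ni u$ has $\mathrm{ht}(A)\le t$ and $x_t(A,v)>1/16$. Such a cluster cannot contain $v$. Let $E_e$ be the measure of the set of exceptional $t$.

**Lemma 10.** *In every run, $\|E\|_+^p\le(2/K)\,\|U-m\|_+^p$.*

*Proof.* Fix $v$ and $t$. The maximal clusters $A\not\ni v$ with $\mathrm{ht}(A)\le t$ and $x_t(A,v)>1/16$ are disjoint. On each of them, Lemma 8 with $F=-x_t$ and $\alpha=-1/16$ gives

$$\#\{a\in A:h_{av}\le t\}\le\tfrac1K\,\#\{a\in A:m_{av}\le t\}.$$

Multiply by $p(U(a,v)-t)_+^{p-1}$, which is constant on $A$. Sum over $A$ and $v$, and integrate over $t$. By (4), the left side is at least $\sum_eE_e^p$. The right side is at most $(2/K)\|U-m\|_+^p$. □

### 4.3 Deadlines

The *phase* $k(e)$ of a pair $e$ is the largest $k$ such that some endpoint $u$ has $|B_{h_e}(u,\eta)|\ge K^k$. Its *deadline* $g_e$ is the least level $t\ge h_e$ at which some endpoint $u$ has $|B_t(u,1/4)|\ge K^{k(e)+2}$. If there is none, $g_e=\infty$. We record two facts.

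- **(F1)** For $t\ge h_e$, every species within $\eta$ of both endpoints is $k(e)$-dense. This includes the endpoints themselves. If also $t<g_e$, such a species is $(k(e),J)$-light.
- **(F2)** Each species $u$ lies in fewer than $K^{k+1}$ pairs of phase at most $k$. Indeed, if $e$ is such a pair with the largest $h_e$, then all these partners of $u$ lie in $B_{h_e}(u,\eta)$.

**Lemma 11.** *Every ultrametric $U$ satisfies $\|U-g\|_+^p\le(4/K)\,\|U-m\|_+^p$.*

*Proof.* Fix $s<t$. Let $\deg(u)$ be the number of pairs $e\ni u$ with $m_e\le s$ and $U_e>t$.

Suppose $e=\{u,v\}$ has $g_e\le s$ and $U_e>t$. At least $K^{k(e)+2}$ species $w$ are within $1/4+\eta\le1/2$ of both $u$ and $v$ in $x_s$. Each of them has $U(u,w)>t$ or $U(v,w)>t$. So one endpoint has degree at least $K^{k(e)+2}/2$. Assign $e$ to that endpoint.

By (F2), applied with the largest phase assigned to $u$, at most $2\deg(u)/K$ pairs are assigned to $u$. Hence

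$$\#\{e:g_e\le s,\ U_e>t\}\le\tfrac4K\,\#\{e:m_e\le s,\ U_e>t\}.$$

Now apply (3). □

The errors bounded so far can be absorbed, as follows.

**Lemma 12.** *If a nonnegative array $G$ satisfies $U_e-X_e\le G_e+E_e+(U_e-g_e)_+$ for all $e$, then $\|U-X\|_p^p=O(\|G\|_+^p+\mathrm{LP})$.*

*Proof.* By Lemmas 10 and 11, together with (1) and $K^{1/p}\ge10p$,

$$\|U-X\|_+\le\|G\|_++\frac{2}{5p}\big(\|U-X\|_++2\sigma\big).$$

So $\|U-X\|_+\le(1+1/p)^2\max\{\|G\|_+,\sigma\}$. Raise this to the power $p$ and add the first bound of Lemma 9. □

### 4.4 The 3.562-approximation

Let $\theta=(\sqrt{17}-1)/2$, so that $2+\theta=(4+\theta)/\theta=\Gamma$. Put $H=\lceil\theta^p\rceil$ and draw $\xi$ uniformly from $\{0,\dots,H-1\}$. A block starts at phase 0 and at every phase $k\equiv\xi\pmod H$. We call $e$ a *boundary pair* if $k(e)\equiv\xi\pmod H$.

Fix $e=\{u,v\}$. Write $k=k(e)$, and let $\beta$ be the block containing $k$. Let $A_i\ni u$ and $A_i'\ni v$ be the clusters at the start of block $i$.

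Assign each non-exceptional $t\in[h_e,\min\{U_e,g_e\})$ to the last block $i\le\beta$ such that both $A_i$ and $A_i'$ have height at most $t$. Let $W_i$ be the set assigned to $i$. If $W_i$ is nonempty, then $A_i\ne A_i'$ and $W_i$ is contained in

$$S_i=\{t\in[h_e,g_e):\ \mathrm{ht}(A_i),\mathrm{ht}(A_i')\le t\ \text{ and }\ x_t(A_i,v),x_t(A_i',u)\le1/16\}.$$

The set $S_i$ is empty or an interval $[s_i,g_e)$. It is determined by the *history* before block $i$, which includes $\xi$.

**Lemma 13.** *The set $W_i$ is empty unless $i=\beta$, or $i=\beta-1$ and $e$ is a boundary pair. Put $w=H$ in the first case and $w=1$ in the second. If $A_i\neq A_i'$, then given the history, every $t\in S_i$ satisfies*

$$\Pr[t\in W_i]\le C\cdot\mathbb E\big[\psi_w(x_t(a,v))+\psi_w(x_t(u,v))+\psi_w(x_t(a',u))\big],$$

*where $a\in A_i$ and $a'\in A_i'$ are the random representatives.*

*Proof.* All quantities are constant between consecutive levels, so we may assume that $t$ is a level.

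Suppose $t\in W_i$ with $i<\beta$. Then block $i$ merges one of the two clusters, say $A_i$, into a cluster of height $\tau>t$. Its component is connected by links of level at most $\tau$, and it contains a $k'$-link of level exactly $\tau$ for some $k'<k$. So $A_i$ is ready at $\tau$, and $a$ has a $(k',J)$-label $c\ne\bot$ at $\tau$. It follows that

$$x_{s(c)}(c,v)\le r+2\eta+1/16.$$

Since $v$ is $k$-dense, $K^k\le|B_{s(c)}(c,1/8)|<K^{k'+2}$. Hence $k'=k-1$, which proves the first claim. We have also shown that

$$t\in W_{\beta-1}\ \Longrightarrow\ a\text{ or }a'\text{ has a }(k-1,J)\text{-label other than }\bot\text{ at }t.\tag{5}$$

For the probability bound, let $\nu=x_t(a,v)+x_t(u,v)+x_t(a',u)$, so that $\nu\ge x_t(a,a')$. If $\mathbb E\nu>\eta$, the claimed bound exceeds 1. So assume $\mathbb E\nu\le\eta$, which gives $x_t(A_i,v),x_t(A_i',u)\le\eta$.

Condition on $a$ and $a'$. Since $\psi_w$ is subadditive, it suffices to bound the conditional probability by $C\psi_w(\nu)$. This is trivial if $\nu>\eta$. If $\nu\le\eta$, then both clusters are ready at $t$, and (F1) applies to $a$ and $a'$. Note that $t\in W_i$ rules out a link of level $t$ between them.

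*Case $i=\beta$.* By (F1) and Lemma 6(a), the $(k,J)$-label of $a$ is not $\bot$. So a link is missing only if one of the at most $H$ phases of the block labels $a$ and $a'$ differently. By Lemma 6(b), this has probability at most $\min\{1,HC\nu\}\le C\psi_H(\nu)$.

*Case $i=\beta-1$.* A species that is $k$-dense at $t$ has label $\bot$ at $t$ in every phase up to $k-2$, since otherwise its center would not be light. So by (5), $t\in W_i$ requires phase $k-1$ to label $a$ and $a'$ differently. This has probability at most $C\nu=C\psi_1(\nu)$. □

Next we charge these probabilities to the LP. Let $T_k(v)$ be the set of $t$ with $K^k\le|B_t(v,1/4)|<K^{k+2}$. For fixed $v$, each $t$ lies in at most two of these sets. Also, $[h_e,g_e)\subseteq T_{k(e)}(v)$ for both endpoints $v$ of $e$. Define the deterministic quantities

$$\Phi_k(w)=\sum_{(a,v)}\int_{T_k(v)}p(t-m_{av})_+^{p-1}\,\psi_w(x_t(a,v))\,dt .$$

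By (2),

$$\sum_k\Phi_k(w)\le8(1+w^{1/p})^p\,\mathrm{LP}.\tag{6}$$

**Lemma 14.** *Let $\mathcal K$ be a set of phases that depends only on $\xi$. Either take $W(e)=W_\beta$ for all $e$ and $w=H$, or take $W(e)=W_{\beta-1}$ for all $e$ and $w=1$. Then*

$$\mathbb E\sum_{e:\,k(e)\in\mathcal K}|W(e)|^p\le6C\,\mathbb E\sum_{k\in\mathcal K}\Phi_k(w)+8C\,\mathrm{LP}.$$

*Proof.* Define

$$I_k(a,v)=\int_{T_k(v)}p(t-z(a,v))_+^{p-1}\,\psi_w(x_t(a,v))\,dt.$$

Consider a pair $e=\{u,v\}$ of phase $k$, and let $i$ be the block in question. We may assume $A_i\ne A_i'$ and $S_i\ne\emptyset$. Then $z(a,v)\le s_i$ for all $a\in A_i$, and $z(a',u)\le s_i$ for all $a'\in A_i'$. By (4) with $s=s_i$ and Lemma 13, in every run

$$\mathbb E\big[\,|W_i|^p\mid\text{history}\,\big]\le C\Big(\frac1{|A_i|}\sum_{a\in A_i}I_k(a,v)+I_k(u,v)+\frac1{|A_i'|}\sum_{a'\in A_i'}I_k(a',u)\Big).$$

All pairs of phase $k$ use the same block. For fixed $v$, the average over a cluster $A$ appears at most $|A|$ times. So the sum of the right side over these pairs is at most $2C\sum_{(a,v)}I_k(a,v)$.

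It remains to replace $z$ by $m$. Put $d=(m_{av}-z(a,v))_+$. For $t\ge m_{av}+pd$ we have $t-z\le(1+1/p)(t-m_{av})$. There the integrand of $I_k$ is at most 3 times that of $\Phi_k$. The smaller values of $t$ contribute at most $2((p+1)d)^p$ over all $k$ together. By Lemma 9, these terms sum to at most $4\,\mathrm{LP}$. □

*Proof of Theorem 1.* The interval $[h_e,\min\{U_e,g_e\})$ consists of exceptional points, $W_{\beta-1}$ and $W_\beta$. So Lemma 12 applies to

$$G_e=(h_e-X_e)_++|W_{\beta-1}|+|W_\beta|.$$

We bound the expected sum of $p$-th powers of each term, separately over boundary pairs and other pairs. For the first term we use (1), and for the other two we use Lemma 14 and (6). Each phase is congruent to $\xi$ with probability $1/H\le\theta^{-p}$. Also, $(1+H^{1/p})^p\le2(1+\theta)^p$. Each sum is therefore $O(C)\,\gamma^p\,\mathrm{LP}$, with $\gamma$ as follows.

| | $(h_e-X_e)_+$ | $W_{\beta-1}$ | $W_\beta$ |
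|---|---|---|---|
| Boundary pairs | $1/\theta$ | $2/\theta$ | $(1+\theta)/\theta$ |
| Other pairs | $1$ | $0$ | $1+\theta$ |

The term $8C\,\mathrm{LP}$ of Lemma 14 is absorbed, because $\gamma>1$ wherever that lemma is used.

Both rows sum to $\Gamma$. Minkowski's inequality on each row gives $\mathbb E\|G\|_+^p=O(C)\,\Gamma^p\,\mathrm{LP}$. The theorem follows from Lemma 12 and $\mathrm{LP}\le3\,\mathrm{OPT}^p$. □

### 4.5 The improved ratio for bounded precision

*Proof of Theorem 3.* Run Algorithm 1 with all phases in a single block. Every species is then its own representative and is always ready. Let $e=\{u,v\}$ and let $t\in[h_e,g_e)$ be a level. By (F1) and Lemma 6(a), $U_e>t$ only if some phase labels $u$ and $v$ differently at $t$. We count the phases that can do so.

Say that phase $k$ *threatens* $u$ at level $s$ if it has a center $c$ with $s(c)=s$ and $r/2-\eta\le x_s(c,u)\le r+\eta$. This does not depend on the random radii. Since $x_t(u,v)\le\eta$, a phase that can separate $u$ and $v$ at $t$ threatens $u$ at some level $s\ge t$.

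If $k$ threatens $u$ at $s$, then all of $B_s(c,2\eta)$ is at distance between $\eta$ and $r+3\eta$ from $u$. Since $c$ is dense and light,

$$K^k\le|B_s(u,r+3\eta)|<K^{k+2}.\tag{7}$$

So at most two phases threaten $u$ at each level, and at most $2M=O(pL)$ do so overall. Moreover, (7) and (F1) show that a phase that can separate $e$ at $t$ is at least $k(e)-1$.

For the bound in terms of $\Delta$, let $2\zeta$ be the least distance between two levels. Then $D_M-D_1=4\lceil p\rceil\Delta\zeta$. If some phase threatens $u$, let $k^*(u)$ be the largest one. At the corresponding level $s$, at least $K^{k^*(u)}$ pairs $e'\ni u$ have $\eta\le x_s(e')\le1/2$. For each of them, both $Y_{e'}\le s$ and $Y_{e'}\ge s+2\zeta$ have probability at least $\eta$. Hence

$$\sum_{e'\ni u}\mathrm{lp}(e')\ge\eta\,K^{k^*(u)}\zeta^p.$$

Let $d=1+\lceil p\log_K(4\lceil p\rceil\Delta)\rceil=O(\log2\Delta)$. Call $e$ *negligible* if $k(e)\le k^*(u)-d$ for an endpoint $u$. By (F2), the total cost of the negligible pairs is at most

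$$\sum_uK^{k^*(u)-d+1}(D_M-D_1)^p\le\sum_uK^{k^*(u)}\zeta^p\le2C\,\mathrm{LP}.$$

Any other pair can be separated by at most $\min\{2M,d+1\}=O(p\Lambda)$ phases. By Lemma 6(b), it satisfies $\Pr[U_e>t]\le O(p\Lambda C)\,x_t(e)$ on $[h_e,g_e)$. Put $G_e=(\min\{U_e,g_e\}-X_e)_+$. For a non-negligible pair,

$$\mathbb E\,G_e^p\le(h_e-X_e)_+^p+O(p\Lambda C)\int p(t-X_e)_+^{p-1}x_t(e)\,dt=O(p\Lambda C)\,\mathrm{lp}(e).$$

Lemma 12 completes the proof. □

## 5 A Barrier for the Standard LP

We now prove Theorem 4. The instance has $N$ scales, and each scale forces a cut through a $1/N$ fraction of some expensive pairs. The LP pays for these cuts once, but an ultrametric must make a new cut at every scale. The notation is local to this section. We allow negative distances, which a common shift makes positive.

### 5.1 The instance

Let $y=N^{1/p}\le\rho$, so that $(1+y)^p\ge y^{3p}=N^3$. Choose an integer $Q$ with $R:=(NQ)^{1/p}\ge4p$, and put

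$$T=NQ,\qquad S=N^{2/p}R^{N+1}/2,\qquad Z=T^{2N+1}/2^p.$$

Then $S\ge2pR^N$ and $T^NS^p=N^2Z$.

A species is a pair $(\varepsilon,w)$, where $\varepsilon\in\{0,1\}$ and $w\in([N]\times[Q])^N$. Two species with the same word $w$ are *twins*. For $1\le k\le N$, a *node of depth $k$* consists of all species with a given prefix $w_1\cdots w_{k-1}$. There are $T^{k-1}$ such nodes, each with $P_k=T^{N-k+1}$ twin pairs, and

$$P_k^2(R^k/2)^p=Z/T^{k-1}.\tag{8}$$

A node splits into $N$ *groups* according to the first coordinate $i$ of $w_k$. The *position* of a species in group $i$ is whichever of $i-1$ and $i$ has parity $\varepsilon$.

Twins have $X=-S$. For a pair whose words first differ at index $k$, we use groups and positions at depth $k$ and set

$$X=\begin{cases}-R^k(1+y/2)&\text{if the positions agree and the groups differ,}\\ yR^k/2&\text{if the positions are }0\text{ and }N,\\ -R^k/2&\text{otherwise.}\end{cases}$$

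Pairs of the first two kinds are *critical*. Each node of depth $k$ has $N(P_k/N)^2$ of them. The input has at most $3N+1$ distinct values.

### 5.2 The fractional cost

**Lemma 15.** $\mathrm{LP}\le15NZ$.

*Proof.* Let $d_k$ be the difference of positions divided by $N$ inside a node of depth $k$, and 1 between such nodes. Let $d_{N+1}$ be $1/N$ on twins and 1 on all other pairs. These are pseudometrics. They satisfy $d_k\le d_{k+1}$, because species with different $\varepsilon$ never share a position.

Set $x_t=0$ for $t\ge-1$, and $x_t=d_k$ on $[-R^k,-R^{k-1})$ for $1\le k\le N$. Set $x_t=d_{N+1}$ on $[-S,-R^N)$, and $x_t=1$ below $-S$.

Each twin pair costs at most $S^p/N$, for a total of $NZ$. A pair whose words first differ at $k$ has $Y\in[-R^k,-1]$. If it is not critical, its error is at most $R^k/2$, and a node has at most $2P_k^2$ such pairs. If it is critical, its error is at most $yR^k/2+R^{k-1}$, so it costs at most $2N(R^k/2)^p$. By (8), each depth costs at most $4Z$. The total is at most $5NZ$.

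Finally, replace each $Y_e$ by $\varphi(Y_e)$, with $\varphi$ from Lemma 5. By monotonicity, every metric of the new solution is one of those above. So it is feasible for the LP, and its cost grows by a factor of at most 3. □

### 5.3 The integral cost

**Lemma 16.** *Every ultrametric $U$ has $\|U-X\|_p^p\ge N^2Z/16$.*

*Proof.* A twin pair is *cut* if $U\ge-R^N$ on it. It then costs at least $S^p/2$. A group is *dead* if more than half of its twin pairs are cut. A node is *bad* if none of its groups is dead.

Consider a bad node of depth $k$. Pick an uncut twin pair from each group, uniformly and independently. Together with $N-1$ critical pairs of the first kind, they form a path whose ends are a critical pair of the second kind. If all $N-1$ pairs of the first kind have $U<-R^k/2$, then so do the ends. So one of these $N$ critical pairs has error at least $(1+y)R^k/2$.

A given critical pair is picked with probability at most $(2N/P_k)^2$. Hence at least $P_k^2/(4N^2)$ critical pairs have such an error. By (8) and $(1+y)^p\ge N^3$, they cost at least $NZ/(4T^{k-1})$.

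Now take a uniformly random twin pair. Let $\mu$ be the expected number of bad nodes containing it, and let $\pi$ be the probability that it lies in a dead group. The critical pairs cost at least $\mu NZ/4$. The maximal dead groups are disjoint, so at least a $\pi/2$ fraction of the twin pairs is cut. These cost at least $\pi N^2Z/4$.

Reveal the word of the random pair one letter at a time. At a node that is not bad, the pair enters a dead group with probability at least $1/N$. Summing over the first depth at which it does so gives

$$\pi\ge\frac{N(1-\pi)-\mu}{N}.$$

So $\pi\ge1/4$ or $\mu\ge N/2$. In both cases the cost is at least $N^2Z/16$. □

Lemmas 15 and 16 give $\mathrm{OPT}^p\ge(N/240)\,\mathrm{LP}$. Taking $N=\lfloor\rho^p\rfloor$ completes the proof of Theorem 4. □

## References

[ABF+99] R. Agarwala, V. Bafna, M. Farach, M. Paterson, and M. Thorup. "On the Approximability of Numerical Taxonomy (Fitting Distances by Tree Metrics)". *SIAM Journal on Computing* 28.3 (1999).

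[AC11] N. Ailon and M. Charikar. "Fitting Tree Metrics: Hierarchical Clustering and Phylogeny". *SIAM Journal on Computing* 40.5 (2011).

[AKLL25] H.-C. An, M.-J. Kao, C. Lee, and M.-T. Lee. "Handling LP-Rounding for Hierarchical Clustering and Fitting Distances by Ultrametrics". *FOCS* 2025.

[Bar96] Y. Bartal. "Probabilistic Approximation of Metric Spaces and its Algorithmic Applications". *FOCS* 1996.

[CDK+24] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, and M. Thorup. "Fitting Distances by Tree Metrics Minimizing the Total Error within a Constant Factor". *Journal of the ACM* 71.2 (2024).

[CE67] L. L. Cavalli-Sforza and A. W. F. Edwards. "Phylogenetic Analysis. Models and Estimation Procedures". *American Journal of Human Genetics* 19 (1967).

[CG26] M. Charikar and R. Gao. "Fitting Ultrametrics under any ℓ_p Objective". Preprint, November 2026.

[FKW95] M. Farach, S. Kannan, and T. Warnow. "A Robust Model for Finding Optimal Evolutionary Trees". *Algorithmica* 13 (1995).

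[HKM05] B. Harb, S. Kannan, and A. McGregor. "Approximating the Best-Fit Tree Under L_p Norms". *APPROX* 2005.

[HM85] D. S. Hochbaum and W. Maass. "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI". *Journal of the ACM* 32.1 (1985).

[JN61] F. John and L. Nirenberg. "On Functions of Bounded Mean Oscillation". *Communications on Pure and Applied Mathematics* 14 (1961).

[LS93] N. Linial and M. Saks. "Low Diameter Graph Decompositions". *Combinatorica* 13 (1993).

[Sey95] P. D. Seymour. "Packing Directed Circuits Fractionally". *Combinatorica* 15 (1995).
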